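# Extremality of the 1-Cycle in Pulsatile Endocrine Regulation with a Releasable Hormone Pool

Claude

*Autonomous unpublished manuscript*

**Abstract.** The impulsive Goodwin's oscillator with a releasable hormone pool, a three-hormone cascade, and monotone negative feedback has a unique 1-cycle. The pre-pulse output level $y^*$ of this cycle falls when hormone production falls. We ask whether another rhythm can make up for the loss. It is proved that every solution either converges to the 1-cycle or has pre-pulse levels whose lower limit is strictly below $y^*$. Neither stability of the 1-cycle nor a bound on the feedback gain is needed. The opposite estimate, for the upper limit, holds for all such feedback laws if and only if the pool degrades at least as fast as the slowest hormone of the cascade. For every slower pool, a suitable feedback produces a stable 2-cycle in which all pulses are weaker, all intervals shorter, and all pre-pulse levels lower than in the coexisting 1-cycle. Both estimates hold for the original third-order oscillator without a pool.

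## I. Introduction

A pulse-modulated controller acts on its plant at isolated instants and selects both the size and the timing of its actions [1]. Testosterone (Te) is regulated in this way. The hypothalamus secretes bursts of gonadotropin-releasing hormone (GnRH), which stimulate Te production through luteinizing hormone, and Te inhibits the bursts. With age, the bursts become weaker, more frequent, and less regular [2].

The Impulsive Goodwin's Oscillator (IGO) [3] is a hybrid model of this loop. Proskurnikov and Medvedev [4] recently equipped it with a finite pool of releasable GnRH. They proved that the extended model has exactly one periodic solution with one pulse per period, the 1-cycle. They also showed that slower replenishment of the pool lowers the pre-pulse Te level of this cycle, weakens its pulses, and does not lengthen its period. This agrees with the observations on aging.

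That comparison concerns 1-cycles only. Already without a pool, the model exhibits cycles of high multiplicity, bistability, and chaos [5], [6]. A pool adds a further possibility, since hormone withheld at one pulse can be spent at a later one. *Can the axis compensate for reduced production by running in a different rhythm?*

The available theory does not settle this question. It covers existence and uniqueness of 1-cycles [3], [4], [7], their local stability [8], and their output range [9]. Non-local attractivity is studied in [10] for a first-order plant. We know of no earlier result that compares an arbitrary solution of the third-order model with its 1-cycle, with or without a pool.

This paper makes three contributions. First, a sharp lower bound is derived for the amount of hormone that an uneven pulse train needs in order to sustain a given pre-pulse level. Second, the 1-cycle is shown to maximize the lowest long-run pre-pulse level among all solutions. In this sense, compensation is impossible. Third, we determine exactly for which pools a solution can keep all its pre-pulse levels below that of the 1-cycle without converging to it. This is also the exact condition under which the aging effect on these levels can be reversed.

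## II. Model Equations

We use the model of [4].

*Pool and downstream cascade.* Between the release times $t_k$, the pool content $x_r$ and the vector $X$ of hormone concentrations obey

$$\dot x_r=-a_rx_r+v,\qquad \dot X=AX,\qquad y=CX, \tag{1}$$

$$A=\begin{bmatrix}-a_1&0&0\\ g_1&-a_2&0\\ 0&g_2&-a_3\end{bmatrix},\qquad B=\begin{bmatrix}1\\0\\0\end{bmatrix},\qquad C=\begin{bmatrix}0&0&1\end{bmatrix}.$$

All constants are positive, and the rates $a_i$ may coincide. The slowest rate of the cascade is denoted by

$$\alpha\triangleq\min\{a_1,a_2,a_3\}.$$

*Pulse timing and hormone release.* Let $x_{r,k}$, $X_k$, $y_k$ be the values at $t_k^-$. With a constant $\beta>0$,

$$\begin{gathered}T_k\triangleq t_{k+1}-t_k=\Phi(y_k),\qquad \lambda_k=F(x_{r,k},y_k),\\ x_r(t_k^+)=x_{r,k}-\lambda_k,\qquad X(t_k^+)=X_k+\beta B\lambda_k.\end{gathered}\tag{2}$$

The feedback is called *admissible* if $\Phi:\mathbb R_+\to(0,\infty)$ is continuous and nondecreasing, and $F(\xi,\theta)$ is continuously differentiable on $\mathbb R_+^2$ with

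$$F(0,\theta)=0,\qquad 0<F'_\xi\le1,\qquad F'_\theta\le0. \tag{3}$$

*Cycles.* The states $\bar X_k=(x_{r,k},X_k)\in\mathbb R_+^4$ satisfy $\bar X_{k+1}=\mathcal Q(\bar X_k)$ with a continuous return map $\mathcal Q$. An $m$-cycle is an orbit of least period $m$. It is called *stable* if the Jacobian of $\mathcal Q^m$ on it is Schur stable.

By [4, Theorem 1], admissible feedback yields a unique positive 1-cycle $\bar X^*$. Its level $y^*$ and pulse amount $\lambda^*$ are strictly increasing in $v$, and its period $T^*$ is nondecreasing in $v$. A solution *converges to the 1-cycle* if $\bar X_k\to\bar X^*$.

*The original IGO.* In the model of [3], the variable $x_r$ is absent and $\lambda_k=F(y_k)$. Here $F$ is continuous, positive, and nonincreasing, and $\Phi$ is as above.

## III. 1-Cycles: Extremal Properties

Define the *floor* and the *ceiling* of a solution by

$$\underline y\triangleq\liminf_{k\to\infty}y_k,\qquad \overline y\triangleq\limsup_{k\to\infty}y_k.$$

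Like $y^*$, they refer to the output at the release times, which is what the feedback measures.

### A. The cost of an uneven pulse train

Let $h(t)=\beta Ce^{At}B$ for $t\ge0$ and $h(t)=0$ for $t<0$. Put

$$R(T)\triangleq\sum_{n\ge1}h(nT).$$

This is the function $R$ of [4] multiplied by $\beta$. Equal pulses spaced by $T$ must have size $1/R(T)$ to give the pre-pulse level one.

A *periodic train* consists of times $t_k<t_{k+1}$ and amounts $\lambda_k\ge0$, $k\in\mathbb Z$, with $t_{k+N}=t_k+P$ and $\lambda_{k+N}=\lambda_k$. It need not be generated by feedback. Its output is $y(t)=\sum_j\lambda_jh(t-t_j)$, and its levels are $y_k=y(t_k)$.

**Proposition 1.** *Every periodic train satisfies*

$$\sum_{k=0}^{N-1}\lambda_k\ \ge\ \Big(\min_k y_k\Big)\sum_{k=0}^{N-1}\frac1{R(T_k)}. \tag{4}$$

Equality holds for equal, equally spaced pulses. Thus, in total, the intervals of an uneven train cost at least as much as they would in regular trains.

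### B. The floor and the ceiling of a solution

We can now state the main result.

**Theorem 1.** *Let the feedback be admissible. Every solution of (1), (2) that does not converge to the 1-cycle satisfies $\underline y<y^*$. Consequently,*

$$y^*=\max\ \underline y,$$

*where the maximum is over all solutions and is attained exactly by those converging to the 1-cycle.*

In particular, every other cycle, invariant curve, or chaotic attractor contains a state with $y<y^*$, even when the 1-cycle is unstable. The proof applies to any positive fixed point of $\mathcal Q$, so the theorem contains the uniqueness statement of [4].

The corresponding statement for the ceiling depends on the pool.

**Theorem 2.** *Fix the cascade and the pool parameters $a_r,v>0$.*

1. *If $a_r\ge\alpha$, then, for every admissible feedback, each solution that does not converge to the 1-cycle satisfies*
$$\underline y<y^*<\overline y. \tag{5}$$
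2. *If $a_r<\alpha$, then there is a smooth admissible feedback with $F(\xi,\theta)=\xi$ for which the 1-cycle is stable and coexists with a stable 2-cycle satisfying*
$$y_k<y^*,\qquad\lambda_k<\lambda^*,\qquad T_k<T^*\qquad\text{for all }k. \tag{6}$$

Pattern (6) cannot occur without a pool.

**Corollary 1.** *Every solution of the original third-order IGO either converges to its 1-cycle or satisfies (5).*

### C. Effect of reduced hormone production

Consider two production rates $v_1<v_2$, with all other data unchanged. We say that a *reversal* occurs if the floor of some solution at $v_1$ exceeds the ceiling of some solution at $v_2$.

**Corollary 2.** *Fix the cascade and $a_r>0$.*

1. *For admissible feedback and $v_1<v_2$, every solution at $v_1$ satisfies*
$$\underline y\le y^*(v_1)<y^*(v_2),\qquad \liminf_{k\to\infty}T_k\le T^*(v_1)\le T^*(v_2).$$
2. *A reversal occurs for some admissible feedback and some $v_1<v_2$ if and only if $a_r<\alpha$. In that case, both solutions can be chosen to be stable cycles.*

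**Remark 1.** According to [4], stored GnRH can persist for days to weeks, far longer than the hormones of the cascade. The case $a_r<\alpha$ is therefore the biologically relevant one. In this case, the assumptions of the model allow weaker and more frequent pulses to arise from a change of attractor alone, at unchanged production.

The floor in Theorem 1 cannot be replaced by an average.

**Proposition 2.** *Fix the cascade, $a_r>0$, rates $0<v_1\le v_2$, and $M>0$. There is a smooth admissible feedback with a stable 1-cycle at $v_2$ and a stable 2-cycle at $v_1$ such that the mean interval, the mean pulse amount, and the time average of $y$ on the 2-cycle all exceed $M$ times their values on that 1-cycle.*

## IV. Numerical Example

Take $a_1=a_2=a_3=g_1=g_2=\beta=1$, $a_r=0.1$, and $F(\xi,\theta)=\xi$. Then $h(t)=t^2e^{-t}/2$ and $\lambda_k=10v(1-e^{-0.1T_{k-1}})$. Let $\Phi$ be any smooth nondecreasing function equal to $0.25$ on $[0,0.540]$, to $3.75$ on $[0.544,0.550]$, and to $3.8$ on $[0.555,\infty)$. Summing the series for $y_k$ gives the following stable cycles.

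| Cycle | $v$ | $y_k$ | $\lambda_k$ | $T_k$ |
|---|---|---|---|---|
| 1-cycle | 1 | 0.559 | 3.161 | 3.8 |
| 2-cycle | 1 | 0.537, 0.547 | 3.127, 0.247 | 0.25, 3.75 |
| 1-cycle | 0.995 | 0.556 | 3.146 | 3.8 |

The first two rows illustrate (6), and the last two show a reversal. The deficit concerns the pre-pulse levels only: at $v=1$, the time average of $y$ is $0.844$ on the 2-cycle and $0.832$ on the 1-cycle. This $\Phi$, like those constructed in the proofs, is designed for the purpose and is not fitted to data.

## Conclusions

Under admissible feedback, the 1-cycle of the three-hormone pool model has the highest floor among all solutions. The decline of $y^*$ with hormone production therefore constrains every rhythm of the model. The dual property of the ceiling holds for all admissible feedback laws exactly when $a_r\ge\min_i a_i$. Whether pattern (6) occurs with physiologically identified modulation functions remains open.

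## V. Proofs

### A. Preliminaries

Rescaling $x_1,x_2,x_3$ preserves admissibility and all statements, so we assume $\beta=g_1=g_2=1$. With $\partial=d/dt$, put

$$L\triangleq\prod_{i=1}^3(\partial+a_i)=\partial^3+\sigma_1\partial^2+\sigma_2\partial+\sigma_3.$$

On $[0,\infty)$, the function $h$ is the convolution of the three exponentials $e^{-a_it}$. Hence $Lh=0$, $h(0)=\dot h(0)=0$, $\ddot h(0^+)=1$, and $\int h=1/\sigma_3$. Since $h$ is symmetric in the rates, we may label them so that $a_1=\alpha$ when studying $h$.

*Properties of the cascade.* Define

$$c(T)\triangleq1-e^{-a_rT},\qquad D(T)\triangleq c(T)R(T),\qquad H_T(s)\triangleq\sum_{n\ge0}h(s+nT)\quad(s\ge0).$$

The identity $H_T(s)-H_T(s+T)=h(s)$ gives $H_T(0)=H_T(T)=R(T)$ and $\dot H_T(0)=\dot H_T(T)$.

The monotonicity in statement 2) below is [4, Lemma 1], and the sign of $\dot H_T(T)$ is known from [8, Lemma 1]. Short proofs are included for completeness.

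**Lemma 1.** *The following statements hold.*

1. *The function $e^{\alpha t}h(t)$ is strictly increasing on $[0,\infty)$, and $\dot h/h\to-\alpha$ as $t\to\infty$.*
2. *The functions $TR(T)$, $R(T)$, $D(T)$ are strictly decreasing, and $1/R$ is superadditive.*
3. *On $[T,\infty)$, one has $\dot H_T<0$ and $\ddot H_T+\alpha\dot H_T<0$.*
4. *For each $T>0$, there is $\rho(T)\in(0,1)$ such that $L\varphi=0$ and $\varphi(0)=\varphi(T)=0$ imply $\dot\varphi(T)=-\rho(T)\dot\varphi(0)$.*

*Proof.* 1) The function $w=\dot h+\alpha h$ is the convolution of $e^{-a_2t}$ and $e^{-a_3t}$, so it is positive for $t>0$. The limit holds because $h$ is an exponential polynomial whose dominant term is a multiple of $t^ne^{-\alpha t}$.

2\) The convolution can be written in the Hermite–Genocchi form [11]

$$h(t)=\iint_{s_1,s_2\ge0,\ s_1+s_2\le1}t^2e^{-\kappa t}\,ds_1ds_2,\qquad \kappa=s_1a_1+s_2a_2+(1-s_1-s_2)a_3. \tag{7}$$

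With $u=\kappa T/2$,

$$T\sum_{n\ge1}(nT)^2e^{-\kappa nT}=\frac2{\kappa^3}\,\frac{u^3\cosh u}{\sinh^3u}.$$

The derivative of the right-hand side in $u$ has the sign of $3\sinh2u-2u(\cosh2u+2)$. This is negative, by comparison of Taylor coefficients. Hence $TR(T)$ is strictly decreasing. So are $R$ and $D$, since $1/T$ and $c(T)/T$ decrease. Finally, $1/R$ is superadditive because $(1/R(T))/T$ increases.

3\) We have

$$\sum_{n\ge1}\big(2nT-\kappa n^2T^2\big)e^{-\kappa nT}=\frac{T(1-u\coth u)}{2\sinh^2u}<0,$$

so (7) gives $\dot H_T(T)<0$.

The function $G(s)=\dot H_T(s)+\alpha H_T(s)=\sum_{n\ge0}w(s+nT)$ is positive, tends to zero, and satisfies $G(0)=G(T)$. Its derivative is a nonzero solution of $(\partial+a_2)(\partial+a_3)\dot G=0$ and thus has at most one zero. By Rolle's theorem, this zero lies in $(0,T)$. Therefore $\dot G<0$ on $[T,\infty)$. It follows that $e^{\alpha s}\dot H_T(s)$ decreases there and remains negative.

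4\) The solutions of $L\varphi=0$ with $\varphi(0)=0$ are spanned by $h$ and $\dot h$. The condition $\varphi(T)=0$ gives

$$\varphi=\dot\varphi(0)\Big(\dot h-\frac{\dot h(T)}{h(T)}h\Big),\qquad\text{so}\qquad \rho(T)=\frac{W(T)}{h(T)},\quad W\triangleq\dot h^2-h\ddot h.$$

For distinct rates, the terms $e^{-2a_it}$ cancel in $W$. Thus $W$ is a combination of the functions $e^{-(a_i+a_j)t}$, $i<j$, and $W(t)=t^2/2+O(t^3)$. Hence $W$ is the function (7) with the rates $a_1+a_2$, $a_2+a_3$, $a_3+a_1$ in place of $a_1,a_2,a_3$. By continuity, this holds for coinciding rates too. Formula (7) now gives $0<W(T)<h(T)$. ∎

*Complete orbits.* Every solution is bounded. Indeed, $x_r\le\max\{x_{r,0},v/a_r\}$, $\lambda_k\le x_{r,k}$, $T_k\ge\Phi(0)>0$, and $A$ is Hurwitz.

The limit set $\Omega$ of the sequence $\bar X_k$ is therefore nonempty and compact, and $\mathcal Q(\Omega)=\Omega$. Each point of $\Omega$ lies on a *complete orbit* in $\Omega$, that is, a bounded orbit indexed by $k\in\mathbb Z$. On a complete orbit, the $T_k$ lie in a compact subset of $(0,\infty)$ and

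$$X_k=\sum_{j<k}\lambda_je^{A(t_k-t_j)}B. \tag{8}$$

Introduce the post-pulse *deficit* of the pool, $d_k\triangleq v/a_r-x_r(t_k^+)$. From (1) and (2),

$$x_{r,k}=\frac v{a_r}-e^{-a_rT_{k-1}}d_{k-1},\qquad \lambda_k=d_k-e^{-a_rT_{k-1}}d_{k-1}, \tag{9}$$

$$x_{r,k+1}-x_{r,k}=c(T_k)d_k-\lambda_k. \tag{10}$$

On the 1-cycle, $d^*=\lambda^*/c(T^*)>0$ and $y^*=d^*D(T^*)$.

**Lemma 2.** *Consider a complete orbit under admissible feedback.*

1. *If $y_k\ge y^*$ for all $k$, then $T_k\ge T^*$ and $d_k\le d^*$ for all $k$.*
2. *If $y_k\le y^*$ for all $k$, then $T_k\le T^*$ and $d_k\ge d^*$ for all $k$.*

*Proof.* The bounds on $T_k$ follow from the monotonicity of $\Phi$. By (3), the function $U(\xi,\theta)=\xi-F(\xi,\theta)$ is nondecreasing in both arguments and 1-Lipschitz in $\xi$. Write $z_+=\max\{z,0\}$. In case 1),

$$d_k-d^*=U(x_r^*,y^*)-U(x_{r,k},y_k)\le(x_r^*-x_{r,k})_+\le e^{-a_rT_{k-1}}(d_{k-1}-d^*)_+.$$

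The last step uses (9) and $T_{k-1}\ge T^*$. The finite number $S=\sup_k(d_k-d^*)_+$ thus satisfies $S\le e^{-a_r\Phi(0)}S$, so $S=0$. In case 2), the same argument applies to

$$d^*-d_k\le(x_{r,k}-x_r^*)_+\le e^{-a_rT_{k-1}}(d^*-d_{k-1})_+.\qquad∎$$

### B. Proof of Proposition 1

All sums are over one period.

*Trains with equal levels.* Suppose that $y_k=1$ for all $k$. The output is continuously differentiable, so we may put $p_k=\dot y(t_k)$. With $\rho_k=\rho(T_k)$, we claim that

$$\sum_k\lambda_k=\sum_k\frac1{R(T_k)}+\sum_k\frac{1-\rho_k}{2(1+\rho_k)}(p_{k+1}-p_k)^2. \tag{11}$$

Shift $[t_k,t_{k+1}]$ to $[0,T]$, where $T=T_k$. Define

$$z=H_T/R(T),\qquad q=\dot z(0)=\dot z(T),\qquad\varphi=y-z,\qquad\eta(t)=1-z(T-t).$$

Both $\varphi$ and $\eta$ vanish at $0$ and $T$, and $\dot\eta(0)=\dot\eta(T)=q$. Moreover, $L\varphi=0$ and $L^*\eta=\sigma_3$, where $L^*=\prod_i(-\partial+a_i)$. Integrating Lagrange's identity

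$$\eta L\varphi-\varphi L^*\eta=\partial\big[\eta\ddot\varphi-\dot\eta\dot\varphi+\ddot\eta\varphi+\sigma_1(\eta\dot\varphi-\dot\eta\varphi)+\sigma_2\eta\varphi\big]$$

gives $\sigma_3\int_0^T\varphi=q(p_{k+1}-p_k)$.

By Lemma 1.4, $p_{k+1}-q=-\rho_k(p_k-q)$, that is,

$$q=\frac{p_k+p_{k+1}}2+\frac{1-\rho_k}{2(1+\rho_k)}(p_{k+1}-p_k).$$

Since $\sigma_3\int_0^Tz=1/R(T)$, we obtain

$$\sigma_3\int_{t_k}^{t_{k+1}}y=\frac1{R(T_k)}+\frac{p_{k+1}^2-p_k^2}2+\frac{1-\rho_k}{2(1+\rho_k)}(p_{k+1}-p_k)^2.$$

Over a period, the left-hand sides add up to $\sum_k\lambda_k$, and the middle terms cancel. This proves (11). As $\rho_k\in(0,1)$, inequality (4) follows for such trains.

*General trains.* We reduce this case to the previous one by an equilibrium argument and weak duality. Define the $N\times N$ matrix

$$K_{kj}=\sum_{n\in\mathbb Z}h(t_k-t_j+nP)>0,\qquad 0\le j,k<N.$$

The vector of levels is $K\lambda$. Reflecting the release times, $t_k\mapsto-t_k$, replaces $K$ by $K^\top$ and reverses the order of the intervals.

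Nash's theorem on symmetric equilibria [12, Theorem 2] implies the following. For every square matrix $S$, there is a probability vector $\mu$ with $(S\mu)_j\le\mu^\top S\mu$ for all $j$, and with equality whenever $\mu_j>0$. Apply this to $S=K^\top$ and rescale $\mu$. We obtain a nonzero vector $\mu\ge0$ such that

$$(K^\top\mu)_j\le1\ \text{ for all }j,\qquad (K^\top\mu)_j=1\ \text{ if }\mu_j>0. \tag{12}$$

Place the amounts $\mu_j$ at the reflected times and delete the release times with $\mu_j=0$. By (12), all levels of the resulting periodic train equal one. Its intervals are sums of consecutive $T_k$, and each $T_k$ is used once per period. Identity (11) and the superadditivity of $1/R$ give $\sum_j\mu_j\ge\sum_k1/R(T_k)$. Using (12) again,

$$\sum_j\lambda_j\ge\lambda^\top K^\top\mu=\sum_k\mu_ky_k\ge\Big(\min_ky_k\Big)\sum_k\frac1{R(T_k)}.\qquad∎$$

### C. Proof of Theorem 1

Suppose that a solution has $\underline y\ge y^*$. Then $y\ge y^*$ on its limit set $\Omega$. It suffices to show that a complete orbit with $y_k\ge y^*$ for all $k$ is the 1-cycle, since then $\Omega=\{\bar X^*\}$. Fix such an orbit. The constants $M_i$ below do not depend on the integers $m<n$.

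*Closing a segment of the orbit.* Repeat the pairs $(\lambda_k,T_k)$, $m\le k<n$, with period $P=t_n-t_m\ge T^*$. Let $\tilde X_k$ and $\tilde y_k$ be the pre-pulse states and levels of this periodic train. For $m\le k\le n$,

$$\tilde X_k-X_k=e^{A(t_k-t_m)}Z,\qquad Z=(I-e^{AP})^{-1}(X_n-X_m).$$

The expression for $Z$ follows from $\tilde X_n=\tilde X_m$. Since $A$ is Hurwitz and $T_k\ge T^*$,

$$\sum_{k=m+1}^n|\tilde y_k-y_k|\le M_1\|X_n-X_m\|.$$

In every period, increase $\lambda_k$ by $|\tilde y_{k+1}-y_{k+1}|/h(T_k)$, $m\le k<n$. Because $h\ge0$, the new level at $t_{k+1}$ is at least $y_{k+1}\ge y^*$. The numbers $h(T_k)$ are bounded away from zero. Proposition 1, applied to the modified train, therefore yields

$$\sum_{k=m}^{n-1}\frac{y^*}{R(T_k)}\le\sum_{k=m}^{n-1}\lambda_k+M_2\|X_n-X_m\|. \tag{13}$$

*Comparison with the pool supply.* Put

$$\varepsilon_k\triangleq\frac{y^*}{R(T_k)}-c(T_k)d_k=d^*\,\frac{D(T^*)-D(T_k)}{R(T_k)}+c(T_k)(d^*-d_k). \tag{14}$$

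By Lemmas 1.2 and 2.1, both terms on the right are nonnegative. Combining (10) with (13) gives

$$\sum_{k=m}^{n-1}\varepsilon_k\le M_3\|\bar X_n-\bar X_m\|. \tag{15}$$

*Identification of the orbit.* The orbit is bounded, so (15) shows that $\sum_{k\in\mathbb Z}\varepsilon_k<\infty$. Hence both terms on the right of (14) tend to zero as $k\to\pm\infty$. Since $D$ is strictly decreasing, $T_k\to T^*$ and $d_k\to d^*$ in both directions.

By (9), $\lambda_k\to\lambda^*$ and $x_{r,k}\to x_r^*$. Dominated convergence in (8) then gives $\bar X_k\to\bar X^*$ as $k\to\pm\infty$.

Now let $m\to-\infty$ and $n\to\infty$ in (15). The right-hand side tends to zero, so every $\varepsilon_k$ vanishes. Thus $T_k=T^*$ and $d_k=d^*$ for all $k$, and (8), (9) give $\bar X_k=\bar X^*$. ∎

### D. Proof of Theorem 2

*The case $a_r\ge\alpha$.* In view of Theorem 1 and the limit-set argument above, it suffices to show that a complete orbit with $y_k\le y^*$ for all $k$ is the 1-cycle. By Lemma 2.2, such an orbit has $d_k\ge d^*$ and $T\triangleq\sup_kT_k\le T^*$.

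Write $H=H_T$. By Lemma 1.3, the inequality $a_r\ge\alpha$, and continuity, there is $\delta\in(0,T)$ such that

$$\dot H<0,\qquad\ddot H+a_r\dot H<0\qquad\text{on }[T-\delta,\infty).$$

For $s\ge T-\delta$, the function $r\mapsto-e^{a_rr}\dot H(s+r)$ is therefore strictly increasing on $[0,\infty)$. Its mean over $[0,\tau]$ with weight $e^{-a_rr}$ equals $a_r[H(s)-H(s+\tau)]/c(\tau)$, and this mean is strictly increasing in $\tau$. Since $H(s)-H(s+T)=h(s)$, we get

$$c(\tau)h(s)\ge c(T)\,[H(s)-H(s+\tau)],\qquad0<\tau\le T, \tag{16}$$

with equality only for $\tau=T$.

Choose $k$ with $T_k\ge T-\delta$, and put $s_j=t_{k+1}-t_j$. Then

$$\begin{aligned}y_{k+1}&=\sum_{j\le k}d_j\big[h(s_j)-e^{-a_rT_j}h(s_{j+1})\big]\\ &\ge d^*\sum_{j\le k}c(T_{j-1})h(s_j)\\ &\ge d^*c(T)H(T_k)\ \ge\ d^*D(T)\ \ge\ y^*.\end{aligned}\tag{17}$$

The first line follows from (8) and (9) by summation by parts. Its brackets are positive by Lemma 1.1, so replacing $d_j$ by $d^*$ and regrouping gives the second line. The next inequality is (16) with $s=s_j$ and $\tau=T_{j-1}$, summed as a telescoping series. The last two use the monotonicity of $H$ and $D$.

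Since $y_{k+1}\le y^*$, all inequalities in (17) are equalities. This forces $d_j=d^*$ and $T_j=T=T^*$ for all $j\le k$. By (8) and (9), $\bar X_j=\bar X^*$ for $j\le k$, and hence for all $j$.

*The case $a_r<\alpha$.* Let $F(\xi,\theta)=\xi$, so that $d_k=d\triangleq v/a_r$ and $\lambda_k=d\,c(T_{k-1})$. Fix $\gamma\in(a_r,\alpha)$. Choose $T>1$ so large that

$$\dot h\le-\gamma h\ \text{ on }[T,\infty),\qquad R(T)<h(1),\qquad c(T)>\sup_{0<\tau\le1}\frac{c(\tau)}{1-e^{-\gamma\tau}}. \tag{18}$$

The first condition can be met by Lemma 1.1. The supremum is less than one, because the ratio is below one on $(0,1]$ and tends to $a_r/\gamma$ as $\tau\to0$.

For $\tau\in(0,1]$, consider the train of period $P=T+\tau$ with amounts $d\,c(T)$ at time $0$ and $d\,c(\tau)$ at time $\tau$. Its levels are

$$y_0=d\,[c(T)R(P)+c(\tau)H_P(T)],\qquad y_1=d\,[c(T)H_P(\tau)+c(\tau)R(P)].$$

Put $Y=d\,D(T)$. Termwise comparison using (18) gives $R(P)\le e^{-\gamma\tau}R(T)$ and $H_P(T)\le R(T)$. Hence

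$$\frac{y_0}Y\le e^{-\gamma\tau}+\frac{c(\tau)}{c(T)}<1,\qquad0<\tau\le1.$$

As $\tau\to0$,

$$y_1-y_0=d\,c(T)\dot H_T(0)\,\tau+O(\tau^2),$$

which is negative for small $\tau$ by Lemma 1.3. At $\tau=1$, on the other hand, $y_1\ge d\,c(T)h(1)>Y$. So $2y_1-y_0-Y$ changes sign on $(0,1]$. At a zero $\tau$ of this function,

$$y_0<y_1<Y.$$

Choose $T^*>T$ so close to $T$ that $y^*\triangleq d\,D(T^*)>y_1$. Since $\tau<T<T^*$, there is a smooth, positive, nondecreasing $\Phi$ equal to $\tau$, $T$, $T^*$ near $y_0$, $y_1$, $y^*$, respectively. For this feedback, the above train is a 2-cycle, and the regular train with period $T^*$ and amount $d\,c(T^*)$ is the 1-cycle. As $c$ is strictly increasing, (6) holds.

*Stability.* Suppose that, near a state, $\Phi$ is a constant $\hat T$ and $F=f\xi$ with a constant $f\in(0,1]$. Then $\mathcal Q$ is affine near that state. Its Jacobian is lower triangular, with diagonal entries

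$$(1-f)e^{-a_r\hat T},\quad e^{-a_1\hat T},\quad e^{-a_2\hat T},\quad e^{-a_3\hat T}.$$

Any product of such matrices is Schur stable. Both cycles are therefore stable. ∎

### E. Proofs of Corollaries 1 and 2

*Corollary 1.* The 1-cycle of the original IGO corresponds to the unique root of $y^*=F(y^*)R(\Phi(y^*))$. All solutions are bounded, since $\lambda_k\le F(0)$.

Repeat the proofs of Theorem 1 and Theorem 2.1 with $d_k=\lambda_k$, $c\equiv1$, $D=R$, and zero in place of each factor $e^{-a_rT_j}$. Lemma 2 is now immediate from the monotonicity of $F$ and $\Phi$. Inequality (15) coincides with (13). Inequality (16), together with its equality case, follows from $\dot H<0$. The remaining steps are unchanged. ∎

*Corollary 2.* Statement 1) follows from Theorem 1, the relation $\liminf T_k=\Phi(\underline y)$, and the monotonicity result of [4] recalled in Section II.

If $a_r\ge\alpha$, every solution at $v_2$ has $\overline y\ge y^*(v_2)$ by Theorem 2.1. Statement 1) then excludes a reversal.

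If $a_r<\alpha$, take the feedback and the 2-cycle constructed in Section V-D for $v=v_2$. Since $\Phi$ is constant near $y^*$, the state $(v_1/v_2)\bar X^*$ is a stable 1-cycle at each $v_1<v_2$ close to $v_2$. For $v_1$ close enough, its level exceeds both levels of the 2-cycle. ∎

### F. Proof of Proposition 2

Let $\ell>1$ be large and put $\epsilon=\ell^{-2}$. Consider two periodic regimes.

At the rate $v_2$, release the fraction $\epsilon$ of the pool at unit intervals. The pre-pulse pool content lies between $c(1)v_2/a_r$ and $v_2/a_r$. Hence $\lambda^*$ and $y^*=\lambda^*R(1)$ are of exact order $\ell^{-2}$.

At the rate $v_1$, release the whole pool, wait one time unit, release the fraction $\epsilon$, wait for the time $\ell$, and repeat. The first amount $\lambda_0$ lies between $c(1)v_1/a_r$ and $v_1/a_r$. The level before it is $y_0=O(e^{-\alpha\ell/2})$. The level before the second pulse is $y_1\ge\lambda_0h(1)$.

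For large $\ell$, we thus have $y_0<y^*<y_1$. Choose a smooth, positive, nondecreasing $\Phi$ and a smooth nonincreasing $f:\mathbb R_+\to[\epsilon,1]$ such that $(\Phi,f)$ equals $(1,1)$, $(1,\epsilon)$, $(\ell,\epsilon)$ near $y_0$, $y^*$, $y_1$, respectively. With $F(\xi,\theta)=\xi f(\theta)$, the feedback is admissible and generates both regimes. They are stable by the last step of Section V-D.

The time average of $y$ is the amount released per unit time divided by $\sigma_3$. The ratios of the mean intervals, the mean amounts, and the time averages are therefore of exact orders $\ell$, $\ell^2$, and $\ell$. All three exceed $M$ for large $\ell$. ∎
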